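# When Can Traders Do Without an Uninformed Mediator? Lemons, Negotiation and One-Way Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a seller who alone knows the quality of an item, and a buyer whose value depends on that quality and on a private taste. Types are finite and independent, and the seller's reserve price depends only on the quality. Either trader may refuse the final price, and nobody subsidizes the sale. We ask when an uninformed mediator is needed for any trade to take place.

We show that public negotiation of any length has an equilibrium with trade if and only if one message from the seller at one posted price does. This condition can fail in a market with three qualities and two tastes where a confidential mediator, never losing money, earns a $1-\varepsilon$ fraction of the first-best gains from trade.

We then turn to polynomial-time traders. Take any market with rational data in which the condition fails but a mediator can create trade. The traders can reach an inverse-polynomial probability of trade on their own, in computational Nash equilibrium, if and only if one-way functions exist.

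## 1 Introduction

Consider a buyer and a seller who are kept apart by adverse selection. They may hire a mediator who knows nothing about either of them and cannot make them trade. The mediator can only listen in private, suggest a deal and charge a fee. Fan and Shen (2024) find the revenue-maximizing mechanism for such a mediator when valuations are linear. They motivate the service by the difficulty of talking directly without disclosing too much, and they build it into the model by assuming that the traders cannot trade on their own.

This leaves a more basic question open. The mediator has no information and no power of enforcement. Why can two traders with unlimited time not do the same job themselves?

An answer has to cover every conversation. The traders may speak simultaneously, disclose information gradually, toss coins and exchange money along the way. Long conversations can achieve more than short ones (Aumann and Hart, 2003), and cryptography enlarges the possibilities again.

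In this paper, we determine when direct negotiation can produce trade, for both unbounded and polynomial-time traders.

### 1.1 Our Contributions

We allow arbitrary valuations $v(t,q)$ and reserve prices $r(q)$ on finite, independent type spaces. As in Fan and Shen (2024), each trader may refuse the final proposal, and a refusal ends the game. Unlike them, we require the buyer's price to cover the seller's price.

First, we give an exact condition for negotiation to produce trade (Theorem 1). At some price, it must be possible to sort the willing sellers under labels so that each label is worth that price to some buyer type. If this fails, every equilibrium of every public protocol has no trade. The conclusion allows infinitely many rounds, simultaneous messages, public lotteries, and bounded side payments that do not depend on the final answers.

Second, we show that confidentiality alone can be worth almost the whole market (Theorem 2). In a market with three qualities and two buyer types, negotiation yields no trade, while a mediator collects a $1-\varepsilon$ fraction of the first-best gains. Horizontal differences in taste are necessary for this (Fact 1).

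Third, we identify the computational assumption that replaces the mediator (Theorem 3). In a market with rational data, polynomial-time traders can reach noticeable trade without side payments in exactly two cases:

- the labelling condition holds; or
- a mediator can create trade and one-way functions exist.

So in one fixed $3\times2$ market, the possibility of unmediated trade is equivalent to the existence of one-way functions.

The main work is a no-trade bound that uses only three simple kinds of deviation and loses only a polynomial factor in the number of rounds. If one-way functions do not exist, these deviations can be carried out in polynomial time.

### 1.2 Additional Related Works

**Bilateral trade.** For a buyer without private information, Samuelson (1984) shows that trade is possible only if the posted-price condition of Akerlof (1970) holds. Matthews and Postlewaite (1989) show that, under private values, direct talk attains the outcomes of mechanisms with veto rights. Forges (1999) and Gerardi, Hörner and Maestri (2014) study veto constraints beyond private values. Koessler and Skreta (2016) study an informed seller facing private tastes, and Fan, Shen, Tang and Wang (2024) give further results on optimal mediators.

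**Cheap talk and mediation.** Our labels follow the idea of Chakraborty and Harbaugh (2010). Our condition is essentially the quasiconcave envelope of Lipnowski and Ravid (2020), evaluated at Akerlof's truncated prior. They show that long talk does not raise the best payoff of a sender whose preferences do not depend on the state. Here the seller's preferences depend on the state, prices screen the seller, and the buyer also has information to send.

Gaps between mediation and direct talk are known in other models (Corrao and Dai, 2023; Arieli, Geffner and Tennenholtz, 2023; Paes Leme et al., 2023). Our potential argument builds on the alternation between belief splits and payoff lotteries in Aumann and Hart (2003).

**Cryptographic cheap talk.** Dodis, Halevi and Rabin (2000) and Urbano and Vila (2004) replace mediators using public-key tools. For games of complete information, Hubáček, Nielsen and Rosen (2013) classify the assumptions needed, and find payoffs whose implementation is equivalent to one-way functions. This is the closest precedent for Theorem 3. Our equivalence comes from private information, survives free public coins, and concerns whether any trade occurs.

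Attacking a protocol by sampling hidden states is a technique from Impagliazzo and Luby (1989), also used for coin flipping by Berman, Haitner and Tentes (2018). Our positive direction is the standard commit-and-prove method of Goldreich, Micali and Wigderson (1987).

## 2 Preliminaries

A *market* has a finite set $T$ of buyer types and a finite set $Q$ of qualities. The buyer's type $t$ and the seller's quality $q$ are private and independent, with full-support priors $f$ and $g$. The buyer's value is $v(t,q)\in\mathbb R$. The seller's reserve price, or cost, is $r(q)\in\mathbb R$. Let $c_1<\dots<c_K$ be the distinct costs.

Utilities are quasi-linear and measured relative to no trade. If the buyer pays $p_b$ and the seller receives $p_s$ in a trade, they obtain $v(t,q)-p_b$ and $p_s-r(q)$. The first-best gains from trade are $\mathrm{FB}=\mathbf E[(v(t,q)-r(q))^+]$.

A vector $\nu\in\mathbb R_+^Q$ is *acceptable to $t$ at price $p$* if
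$$\sum_q\nu_q\,(v(t,q)-p)\ge0 .$$
It is *acceptable at $p$* if this holds for some $t$.

## 3 Mechanism Space

We compare two institutions. In the first, reports are confidential.

**Definition 1 (Mechanism).** A mechanism consists of a finite set $O$ of proposals, prices $p_b(o)\ge p_s(o)$, and probabilities $\pi(o|t,q)$ with $\sum_o\pi(o|t,q)\le1$. The traders report privately. The mediator announces a proposal drawn from $\pi$, or "not trade" with the remaining probability. Trade occurs if both traders accept the proposal.

A mechanism is *feasible* if reporting truthfully and always accepting is an equilibrium. That is, for all $t,t',q,q'$,
$$\sum_{o,\tilde q}g(\tilde q)\pi(o|t,\tilde q)[v(t,\tilde q)-p_b(o)]\ \ge\ \sum_o\Big(\sum_{\tilde q}g(\tilde q)\pi(o|t',\tilde q)[v(t,\tilde q)-p_b(o)]\Big)^+, \tag{1}$$
$$\sum_{o,\tilde t}f(\tilde t)\pi(o|\tilde t,q)[p_s(o)-r(q)]\ \ge\ \sum_{o,\tilde t}f(\tilde t)\pi(o|\tilde t,q')[p_s(o)-r(q)]^+ . \tag{2}$$

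The mediator earns $p_b-p_s\ge0$ on each trade. The mechanism is *fee-free* if $p_b=p_s$. A market is *mediable* if some feasible mechanism trades with positive probability.

In the second institution, everything that is said is public.

**Definition 2 (Negotiation protocol).** A negotiation protocol runs in rounds.

- In each round the buyer, the seller and chance simultaneously send public messages from countable sets. The distribution of chance's message depends only on the public history.
- At a *closing* history the protocol specifies prices $p_b\ge p_s$. In the next round each trader says yes or no, and the game ends. Trade occurs if both say yes.
- The protocol may also stop without trade, or continue forever without trade.
- Each trader may pay or receive enforced *side payments*. These are measurable functions of the play and do not depend on the final answers.

Prices and side payments are bounded. Side payments need not balance.

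### 3.1 Solution Concepts

For unbounded traders we use Bayesian Nash equilibrium. Our impossibility result therefore also covers perfect Bayesian equilibrium.

For bounded traders there is a security parameter $n$, and the market is fixed and has rational data. A *polynomial-time protocol* has polynomially many rounds and messages of polynomial length. Its rules are computed in probabilistic polynomial time, and its prices and side payments are bounded independently of $n$.

A *computational equilibrium* is a pair of probabilistic polynomial-time strategies such that no type gains more than a negligible amount, $n^{-\omega(1)}$, by deviating to any given family of polynomial-size randomized circuits. Trade is *noticeable* if its probability is at least $1/\mathrm{poly}(n)$ for all large $n$.

A *one-way function* is a polynomial-time function that polynomial-size circuits invert on a random input with only negligible probability. We suppress the exponentially small errors caused by rounding prices and probabilities.

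## 4 Problem Analysis

In this section, we isolate the consequences of equilibrium that we need. Fix a negotiation protocol and a strategy profile. All messages are public, so the probability of a history factors into a buyer term, a seller term and a chance term. This gives the following property.

> **(P)** Given the public history, the buyer's type and private randomness are independent of the seller's, and their distribution does not depend on the seller's strategy.

Split each round in two. At a *seller node* the seller chooses a message. At the following *outside node* the messages of the buyer and chance are drawn. By (P), the transition probabilities at outside nodes are the same for all seller strategies. Let $H_i$ be the set of seller nodes of round $i$, and $Z$ the set of leaves at which trade occurs.

A *plan* $\sigma$ is a pure strategy of the seller. We use the following notation.

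- $\mu_q(h)$ is the probability of reaching node $h$ under the strategy of type $q$.
- $[q|h]$ is the distribution of that type's plan, conditional on reaching $h$.
- $W_h(\sigma,c)$ is the expected total payoff at $h$ of a seller with cost $c$ who follows $\sigma$ from $h$ on. It is affine and non-increasing in $c$.
- $W_h(q,c)$ is its average over $\sigma\sim[q|h]$.

At the root we drop the subscript, and we put $U(q)=W(q,r(q))$.

A seller can imitate type $q$ until round $i$, draw a fresh plan of type $q'$, and continue with the better of the two. For independent $\sigma\sim[q|h]$ and $\sigma'\sim[q'|h]$, define
$$e_h(q,q';c)=\mathbf E\big[(W_h(\sigma',c)-W_h(\sigma,c))^+\big],$$
$$\Gamma_i(q,q';c)=\sum_{h\in H_i}\min\{\mu_q(h),\mu_{q'}(h)\}\,e_h(q,q';c).$$
Here and below, terms with zero weight are omitted.

A seller can also imitate $q$ and refuse prices below $c$. The refusals gain
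$$L(q;c)=\sum_{z\in Z}\mu_q(z)\,(c-p_s(z))^+ .$$

**Definition 3 (Stability).** A profile is *$\eta$-stable* if, for all $s,q,q'\in Q$ and all rounds $i$,
$$W(q,r(s))+\Gamma_i(q,q';r(s))\le U(s)+\eta, \tag{3}$$
$$W(q,r(s))+L(q;r(s))\le U(s)+\eta, \tag{4}$$
$$\sum_{z\in Z}\sum_t\Big(\sum_{\tilde q}\Pr[t,\tilde q,z]\,\big(p_b(z)-v(t,\tilde q)\big)\Big)^+\le\eta. \tag{5}$$

Every equilibrium is $0$-stable. The two deviations just described earn type $s$ at least the left sides of (3) and (4). The left side of (5) is what the buyer gains by refusing every deal with negative conditional expected payoff.

## 5 The Limits of Negotiation

Our first result needs one more definition.

**Definition 4 (Liquid and frozen markets).** A *supply at price $p$* is a nonzero vector $\nu$ such that

- $\nu_q=g(q)$ if $r(q)<p$;
- $0\le\nu_q\le g(q)$ if $r(q)=p$;
- $\nu_q=0$ if $r(q)>p$.

A market is *liquid* if, for some $p$, some supply at $p$ is a sum of vectors acceptable at $p$. Otherwise it is *frozen*.

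It suffices to check $p\in\{c_1,\dots,c_K\}$, since lowering $p$ to the nearest cost preserves both properties.

**Theorem 1.** *Some negotiation protocol has an equilibrium with positive probability of trade if and only if the market is liquid. In a liquid market, one seller message, one chance move and one price $p_b=p_s$ suffice, with no side payments.*

A mediator is not bound by this condition.

**Theorem 2.** *For every integer $m\ge8$, there is a frozen market with three qualities and two buyer types in which a feasible mechanism earns revenue at least $(1-7/m)\,\mathrm{FB}$. In the same market, a feasible fee-free mechanism has gains from trade at least $(1-7/m)\,\mathrm{FB}$.*

**Example 1 (proof of Theorem 2).** Let $T=\{0,1\}$, $Q=\{0,1,m\}$ and $r(q)=q$, with uniform priors and these values:

| $v(t,q)$ | $q=0$ | $q=1$ | $q=m$ |
|---|---|---|---|
| $t=0$ | $-m$ | $m-1$ | $0$ |
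| $t=1$ | $-2m$ | $4m-m^2$ | $m^2$ |

Adding a constant to all values, costs and prices would make them positive. We first check that the market is frozen. Let $\theta\in[0,1]$ be the fraction of the marginal quality that is supplied.

- At $p=0$, both buyer types value quality $0$ below the price.
- At $p=1$, type $1$ values both available qualities below the price, so type $0$ must take the whole supply. But $(-m-1)+\theta(m-2)<0$.
- At $p=m$, type $0$ values every quality below the price, so type $1$ must take the whole supply. But $-3m+(3m-m^2)+\theta(m^2-m)<0$.

The mediator uses three proposals, each made after only one buyer report. The last three columns give $(m+1)\,\pi(o|t,q)$.

| Report $t$ | $p_s$ | $p_b$ | $q=0$ | $q=1$ | $q=m$ |
|---|---|---|---|---|---|
| $0$ | $m-1$ | $m-1$ | $0$ | $m$ | $0$ |
| $1$ | $m$ | $\frac{m^3-4m^2-2m}{2m-1}$ | $m+1$ | $0$ | $m-2$ |
| $1$ | $2m$ | $2m$ | $0$ | $1$ | $1$ |

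In the second row $p_b\ge p_s$ because $m^2-6m-1\ge0$. Each buyer price equals the truthful buyer's conditional expected value. After a misreport, every quality on offer is worth less than its price. So (1) holds.

The seller's payoffs, with optimal refusals and multiplied by $2(m+1)$, are as follows.

| | report $0$ | report $1$ | report $m$ |
|---|---|---|---|
| cost $0$ | $m^2+m$ | $m^2+m$ | $m^2$ |
| cost $1$ | $m^2-1$ | $m^2-1$ | $m^2-m+1$ |
| cost $m$ | $0$ | $m$ | $m$ |

A truthful seller is never offered less than the cost, so (2) holds.

The revenue is $\frac{m^3-6m^2-m}{6(m+1)}$ and $\mathrm{FB}=\frac{m^2-2}{6}$. Their ratio is at least $1-7/m$. Lowering the second buyer price to $m$ preserves (1) and (2) and gives a fee-free mechanism with the same allocation. Its gains from trade are at least the revenue just computed. ∎

We now prove Theorem 1. The proofs of the lemmas are in Appendix A. The first lemma attaches a score to each quality.

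**Lemma 1.** *Let the market be frozen, let $1\le k\le K$, and let $r(q_1)=c_1$. There exist $y\in\mathbb R^Q$ and $\lambda\in\mathbb R_+^T$ such that:*

*(a) $y_q\ge\lambda_t\,(v(t,q)-c_k)$ for all $t,q$;*

*(b) $\sum_{q:\,r(q)\le c_k}g(q)y_q<0$;*

*(c) if $y_q<0$, then $q=q_1$ or $r(q)<c_k$; and if $y_q>0$, then $r(q)>c_1$.*

Call a quality *bad* if $y_q<0$ and *good* if $y_q>0$. By (a), bad sellers can trade at prices of $c_k$ or more only in the company of enough good sellers. By (b), the good sellers with cost at most $c_k$ are too few. The next lemma limits how much company a public conversation can provide.

Fix a set $G$ of qualities with costs above $c_1$, and weights $a_j>0$ for $j\in G$. Add an artificial seller type $\circ$ with cost $r(\circ)=c_1$ and any strategy, and extend the notation of Section 4 to it.

A vector $w\in\mathbb R_+^G$ is *admissible at $h$* if
$$w_j\le a_j\mu_j(h)\ \text{ for all }j,\qquad \sum_jw_j\le\mu_\circ(h).$$
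Order $G$ by increasing cost, breaking ties in a fixed way. Let $w^h$ be the admissible vector that fills the coordinates greedily in this order. Define
$$D_h(j)=\frac{W_h(\circ,c_1)-W_h(j,r(j))}{r(j)-c_1},\qquad \Psi(h)=\sum_{j\in G}w^h_j\,D_h(j).$$

Let $R$ be the number of rounds. We allow $R=\infty$ when the error parameter is zero, with $\infty\cdot0=0$. Constants in $O(\cdot)$ depend only on the market and the weights, never on the protocol.

**Lemma 2.** *Suppose $\Gamma_i(j,j';r(j))\le\delta$ for all $j,j'\in G\cup\{\circ\}$ and all $i$. Then*
$$\sum_{z\in Z}\min\Big\{\mu_\circ(z),\ \sum_{j\in G}a_j\mu_j(z)\Big\}\ \le\ \Psi(\mathrm{root})+O(R\delta).$$

We apply these two lemmas at $c_1,\dots,c_K$ in turn. Each application forces the seller's payoff to remain affine in the cost for one more level. At the last level no further good sellers are available, so the slope, which is the probability of trade, must vanish.

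**Lemma 3.** *In a frozen market, every $\eta$-stable profile of an $R$-round negotiation protocol trades with probability $O(R^K\eta)$. A $0$-stable profile never trades, even if $R=\infty$.*

*Proof of Theorem 1.* Equilibria are $0$-stable, so Lemma 3 proves necessity.

For sufficiency, write a supply at $p$ as $\sum_o\nu^o$, with each $\nu^o$ nonzero and acceptable at $p$. Let $d_o>0$ be the probability that $\nu^o$ is acceptable to the buyer's type, and let $d=\min_od_o$.

A seller of type $q$ announces label $o$ with probability $\nu^o_q/g(q)$, and otherwise withdraws. After label $o$, chance moves to a closing at price $p$ with probability $d/d_o$, and otherwise ends the game. The seller says yes if and only if $r(q)\le p$. The buyer says yes if and only if $\nu^o$ is acceptable to their type.

The buyer's posterior after $o$ is proportional to $\nu^o$, so the buyer best responds. Every label sells with probability $d$ at price $p$, so the seller also best responds. ∎

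## 6 Negotiation Between Polynomial-Time Traders

Theorem 1 assumes that the traders can compute whatever the transcript implies. In this section, we remove that assumption.

**Theorem 3.** *Fix a market with rational data.*

*(i) If the market is frozen and some polynomial-time protocol has a computational equilibrium with noticeable trade, then one-way functions exist.*

*(ii) If one-way functions exist, the outcome of every feasible mechanism whose prices and probabilities are algebraic numbers is reproduced, up to negligible error, by a computational equilibrium of a polynomial-time protocol. The protocol has no chance moves and no side payments.*

*(iii) Some polynomial-time protocol without side payments has a computational equilibrium with noticeable trade if and only if the market is liquid, or it is mediable and one-way functions exist. In both cases one can take $p_b=p_s$.*

We use three standard results.

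**Inversion** (Impagliazzo and Luby, 1989). Suppose one-way functions do not exist. Let $(X_n,Y_n)$ be samplable in polynomial time, and let $P$ be a polynomial. There is a family $S$ of polynomial-size randomized circuits such that, for infinitely many $n$, the pairs $(X_n,Y_n)$ and $(S(Y_n),Y_n)$ are within total variation distance $1/P(n)$.

**Commitment** (Naor, 1991; Håstad et al., 1999). If one-way functions exist, there is a two-message string commitment scheme with two properties. Except with negligible probability over the receiver's message, no commitment opens to two different strings. Whatever the receiver sends, polynomial-size circuits cannot distinguish commitments to strings of equal length.

**Zero knowledge** (Goldreich, Micali and Wigderson, 1991; Goldreich, 2001, Chapter 4). If one-way functions exist, every NP language has an interactive proof with negligible soundness error whose prover runs in polynomial time given a witness. The view of any polynomial-size verifier with auxiliary input can be simulated without the witness, up to computational indistinguishability.

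The following lemmas are proved in Appendix B.

**Lemma 4.** *Suppose one-way functions do not exist. For every polynomial $P$, every computational equilibrium of a polynomial-time protocol is $1/P(n)$-stable for infinitely many $n$.*

**Lemma 5.** *A market is mediable if and only if there is a nonempty finite list of prices $p_o$ and nonzero vectors $\nu^o$, with $\nu^o$ acceptable at $p_o$, such that for all $q,q'$,*
$$\sum_o\frac{\nu^o_q}{g(q)}\,(p_o-r(q))\ \ge\ \sum_o\frac{\nu^o_{q'}}{g(q')}\,(p_o-r(q))^+ . \tag{6}$$
*A mediable market with rational data has a feasible fee-free mechanism with algebraic data and positive probability of trade.*

**Lemma 6.** *If a polynomial-time protocol without side payments has a computational equilibrium with noticeable trade, then the market is mediable.*

*Proof of Theorem 3.* (i) Suppose one-way functions do not exist. By Lemmas 3 and 4, for every polynomial $P$, the probability of trade is $O(R(n)^K/P(n))$ for infinitely many $n$. Since $K$ is fixed and $R$ is polynomial, trade is not noticeable.

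(ii) Let $\mathrm{out}(t,q;\omega)$ sample the mediator's announcement from a uniform string $\omega\in\{0,1\}^n$. The traders proceed as follows.

1. The seller draws a uniform $\omega_s$ and commits to $(q,\omega_s)$.
2. The buyer announces $t$ and a uniform $\omega_b$.
3. The seller announces $o=\mathrm{out}(t,q;\omega_s\oplus\omega_b)$. The seller proves in zero knowledge that the commitment opens to a pair in $Q\times\{0,1\}^n$ that gives this output.
4. If $o$ is a proposal, the protocol closes at its prices. The seller says yes. The buyer says yes if and only if the proof was accepted.

A malformed announcement ends the game without trade. Following these steps reproduces the outcome of the mechanism.

Consider a deviating seller of type $q$, and ignore events of negligible probability. If the commitment has no valid opening, soundness rules out trade. Otherwise it determines one pair $(q',\omega_s)$, chosen independently of $t$ and $\omega_b$. The only announcement that can be proved has distribution $\pi(\cdot|t,q')$. So the seller earns at most an average over $q'$ of the right side of (2), which is at most the truthful payoff.

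Consider a deviating buyer of type $t$. First replace the proof by its simulation. Then replace the commitment by a commitment to zeros, while still computing $o$ from $(q,\omega_s)$. The buyer's payoff is bounded and can be computed in polynomial time from $q$, $o$ and the final answer. Each replacement therefore changes its expectation negligibly.

In the resulting experiment, the announced pair $(t',\omega_b)$ is independent of $(q,\omega_s)$. Hence $o\sim\pi(\cdot|t',q)$, and the rest of the buyer's view carries no further information about $q$. The buyer earns at most an average over $t'$ of the right side of (1), which is at most the truthful payoff.

(iii) In a liquid market, take $p$ to be a cost. The vectors $\nu^o$, one per buyer type, solve a rational linear system and can be taken rational. The protocol of Theorem 1 then runs in polynomial time. If the market is mediable and one-way functions exist, apply (ii) to the mechanism of Lemma 5.

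Conversely, suppose there is noticeable trade in a frozen market. Then one-way functions exist by (i), and the market is mediable by Lemma 6. ∎

## 7 Discussion

Our results give three observations about the model of Fan and Shen.

**Fact 1.** *Suppose some buyer type $\bar t$ has $v(\bar t,q)\ge v(t,q)$ for all $t,q$. Then every mediable market is liquid.*

The proof is Samuelson's argument. Take a feasible mechanism with trade. Let $x(q)$ and $Y(q)$ be the seller's probability of trade and expected receipts. By (2), the qualities can be ordered so that $r$ is non-decreasing and $x$ is non-increasing.

For $0<\theta\le\max x$, let $Q_\theta=\{q:x(q)\ge\theta\}$, and let $p_\theta$ be its highest cost. The restriction of $g$ to $Q_\theta$ is a supply at $p_\theta$. Summing adjacent incentive constraints and the last participation constraint gives $Y(q)\ge\int_0^{x(q)}p_\theta\,d\theta$. The buyer's payoff is nonnegative and $p_b\ge p_s$, so
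$$0\le\sum_qg(q)\,[x(q)v(\bar t,q)-Y(q)]\le\int_0^{\max x}\sum_{q\in Q_\theta}g(q)\,[v(\bar t,q)-p_\theta]\,d\theta .$$
Hence one of these supplies is acceptable.

Fact 1 covers $v=\alpha_1(q)t+\alpha_2(q)$ with $\alpha_1>0$, the assumption of Fan and Shen. Example 1 has the same linear form and $r(q)=q$, but $\alpha_1$ changes sign.

**Fact 2.** *In a frozen market, unbounded traders cannot trade by public negotiation, even when talk and paperwork are free.*

In such markets the absence of an outside option follows from incentives, and Example 1 shows that a mediator can earn nearly $\mathrm{FB}$ from it. This concerns negotiation under the prior. It does not cover renegotiation after the mediator has spoken.

**Fact 3.** *If one-way functions exist, polynomial-time traders in Example 1 can keep a $1-7/m$ fraction of $\mathrm{FB}$, up to negligible error, with no third party. Otherwise they cannot sustain noticeable trade.*

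No public-key assumption is needed because only the seller has something to hide. Once the seller's report is fixed by a commitment, the buyer's type can be announced.

## 8 Conclusion

We characterized when public negotiation can produce trade in finite markets with independent types and a final right of refusal. A confidential mediator can earn almost all the gains in a market where negotiation produces none. In every frozen but mediable market with rational data, replacing the mediator by polynomial-time negotiation is equivalent to the existence of one-way functions.

Our results do not cover binding offers, correlated or continuous types, or costs that depend on the buyer's information. The cryptographic protocol is shown to be a computational Nash equilibrium, and we do not claim a sequential refinement.

## References

Akerlof, G. (1970). The market for "lemons". *Quarterly Journal of Economics* 84.

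Arieli, I., Geffner, I., and Tennenholtz, M. (2023). The value of mediation in long cheap talk. arXiv:2312.14793.

Aumann, R. and Hart, S. (2003). Long cheap talk. *Econometrica* 71.

Berman, I., Haitner, I., and Tentes, A. (2018). Coin flipping of any constant bias implies one-way functions. *Journal of the ACM* 65.

Chakraborty, A. and Harbaugh, R. (2010). Persuasion by cheap talk. *American Economic Review* 100.

Corrao, R. and Dai, Y. (2023). The bounds of mediated communication. arXiv:2303.06244.

Dodis, Y., Halevi, S., and Rabin, T. (2000). A cryptographic solution to a game theoretic problem. *CRYPTO*.

Fan, Z. and Shen, W. (2024). Revenue maximization mechanisms for an uninformed mediator with communication abilities. arXiv:2410.20891.

Fan, Z., Shen, W., Tang, S., and Wang, Y. (2024). Optimal mediation mechanism in bilateral trade. arXiv:2410.11683.

Forges, F. (1999). Ex post individually rational trading mechanisms. In *Current Trends in Economics*. Springer.

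Gerardi, D., Hörner, J., and Maestri, L. (2014). The role of commitment in bilateral trade. *Journal of Economic Theory* 154.

Goldreich, O. (2001). *Foundations of Cryptography: Basic Tools*. Cambridge University Press.

Goldreich, O., Micali, S., and Wigderson, A. (1987). How to play any mental game. *STOC*.

Goldreich, O., Micali, S., and Wigderson, A. (1991). Proofs that yield nothing but their validity. *Journal of the ACM* 38.

Håstad, J., Impagliazzo, R., Levin, L., and Luby, M. (1999). A pseudorandom generator from any one-way function. *SIAM Journal on Computing* 28.

Hubáček, P., Nielsen, J. B., and Rosen, A. (2013). Limits on the power of cryptographic cheap talk. *CRYPTO*.

Impagliazzo, R. and Luby, M. (1989). One-way functions are essential for complexity based cryptography. *FOCS*.

Koessler, F. and Skreta, V. (2016). Informed seller with taste heterogeneity. *Journal of Economic Theory* 165.

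Lipnowski, E. and Ravid, D. (2020). Cheap talk with transparent motives. *Econometrica* 88.

Matthews, S. and Postlewaite, A. (1989). Pre-play communication in two-person sealed-bid double auctions. *Journal of Economic Theory* 48.

Naor, M. (1991). Bit commitment using pseudorandomness. *Journal of Cryptology* 4.

Paes Leme, R., Schneider, J., Shang, H., and Zheng, S. (2023). Bayesian conversations. arXiv:2307.08827.

Samuelson, W. (1984). Bargaining under asymmetric information. *Econometrica* 52.

Urbano, A. and Vila, J. (2004). Computationally restricted unmediated talk under incomplete information. *Economic Theory* 23.

# Appendix

## A Omitted Proofs in Section 5

### A.1 Proof of Lemma 1

If $r(q)=c_1$, then $v(t,q)<c_1$ for every $t$. Otherwise the supply at $c_1$ consisting of $q$ alone would be acceptable.

For $k=1$, take $\lambda_t=1$, $y_{q_1}=\max_tv(t,q_1)-c_1$, and $y_q=(\max_tv(t,q)-c_1)^+$ for $q\ne q_1$. All three properties follow.

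Let $k\ge2$. The supplies at $c_k$ form a compact polytope. The vectors acceptable to $t$ at $c_k$ form a polyhedral cone. The sum of these cones is disjoint from the polytope, because the market is frozen. So some linear functional $y$ is nonnegative on every cone and negative on every supply. Farkas' lemma, applied to the cone of type $t$, gives $\lambda_t\ge0$ satisfying (a).

Now replace $y_q$ by $y_q^+$ when $r(q)\ge c_k$, and by $\min\{y_q,0\}$ when $r(q)=c_1$. This gives (c). It preserves (a), since the right side of (a) is nonpositive when $r(q)=c_1$.

For (b), evaluate the original $y$ on the supply that contains, among the qualities of cost $c_k$, exactly those with $y_q>0$. The result is negative, and it is at least the sum in (b). ∎

### A.2 Proof of Lemma 2

The claim is trivial if $G$ is empty. Otherwise let $\gamma=c_2-c_1$. For a seller node $h$, put
$$E(h)=\sum_{j,j'\in G\cup\{\circ\}}\min\{\mu_j(h),\mu_{j'}(h)\}\,e_h(j,j';r(j)).$$
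By assumption, $\sum_{h\in H_i}E(h)=O(\delta)$. All sums below converge absolutely because payoffs are bounded.

**Step 1: the greedy vector is almost optimal.** We claim that, at a seller node $h$, every admissible $w$ satisfies
$$\sum_jw_jD_h(j)\le\Psi(h)+O(E(h)). \tag{7}$$

The definition of $e_h$ gives $W_h(j,c)\le W_h(j',c)+e_h(j',j;c)$. Since $W_h(j,r(j))\le W_h(j,c_1)$, we obtain
$$D_h(j)\ge-e_h(\circ,j;c_1)/\gamma. \tag{8}$$

Next let $r(j)\le r(j')$ and $\theta=(r(j)-c_1)/(r(j')-c_1)$. Payoffs are affine in the cost, so
$$\begin{aligned}W_h(j,r(j))&=(1-\theta)W_h(j,c_1)+\theta W_h(j,r(j'))\\&\le(1-\theta)W_h(\circ,c_1)+\theta W_h(j',r(j'))+e_h(\circ,j;c_1)+e_h(j',j;r(j')).\end{aligned}$$
Rearranging gives
$$D_h(j')\le D_h(j)+\big[e_h(\circ,j;c_1)+e_h(j',j;r(j'))\big]/\gamma. \tag{9}$$

Lay consecutive intervals of lengths $w_j$ along $[0,\mu_\circ(h)]$, starting at $0$ and following the order on $G$. Do the same for $w^h$. Each partial sum of $w^h$ is the largest that admissibility permits. Hence a point that $w$ assigns to $j'$ is assigned by $w^h$ to some $j$ no later than $j'$.

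The points with a given pair $(j,j')$ have total length at most $\min\{\mu_\circ(h),a_j\mu_j(h),a_{j'}\mu_{j'}(h)\}$. Apply (9) to them. The points assigned to $j$ by $w^h$ and left unassigned by $w$ have length at most $\min\{\mu_\circ(h),a_j\mu_j(h)\}$. Apply (8) to them. Integrating over the interval proves (7).

**Step 2: seller nodes.** Let $h'$ range over the children of a seller node $h$. For $j\in G\cup\{\circ\}$ we have $\mu_j(h)=\sum_{h'}\mu_j(h')$. Moreover, $W_{h'}(j,c)$ is the conditional expectation of $W_h(\sigma,c)$ given that $\sigma\sim[j|h]$ chooses $h'$. Let $\sigma'$ be an independent copy of $\sigma$. Jensen's inequality gives
$$\begin{aligned}\sum_{h'}\mu_j(h')\,\big|W_{h'}(j,r(j))-W_h(j,r(j))\big|&\le\mu_j(h)\,\mathbf E\big|W_h(\sigma,r(j))-W_h(\sigma',r(j))\big|\\&=2\mu_j(h)\,e_h(j,j;r(j)).\end{aligned}$$

Since $w_j^{h'}\le\min\{\mu_\circ(h'),a_j\mu_j(h')\}$, replacing each $D_{h'}(j)$ by $D_h(j)$ changes $\sum_{h'}\Psi(h')$ by $O(E(h))$. The vector $\sum_{h'}w^{h'}$ is admissible at $h$. By (7),
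$$\sum_{h'}\Psi(h')\le\Psi(h)+O(E(h)).$$

**Step 3: outside nodes.** Let a child $h'$ have transition probability $\rho_{h'}$. By (P), all reach probabilities are multiplied by $\rho_{h'}$, and the conditional distributions of plans do not change. Thus $w^{h'}=\rho_{h'}w^h$ and $D_h=\sum_{h'}\rho_{h'}D_{h'}$. It follows that $\sum_{h'}\Psi(h')=\Psi(h)$.

**Step 4: leaves.** All seller types receive the same payments at a given leaf $z$. So $D_z(j)=1$ if trade occurs, and $D_z(j)=0$ otherwise. Hence $\Psi(z)=\min\{\mu_\circ(z),\sum_ja_j\mu_j(z)\}$ for $z\in Z$, and $\Psi(z)=0$ at other leaves.

For finite $R$, summing Steps 2 and 3 over all rounds proves the lemma. If $\delta=0$, then (7) with $w=0$ gives $\Psi\ge0$ at every seller node. We may therefore stop after finitely many rounds and discard the unfinished histories. Letting the number of rounds grow proves the case $R=\infty$. ∎

### A.3 Proof of Lemma 3

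Let $x(q)$ be the probability of trade under the strategy of type $q$, so that $W(q,\cdot)$ has slope $-x(q)$. Among the qualities of cost $c_1$, let $q_1$ maximize $x$. Put
$$x^*=x(q_1),\qquad \ell(c)=W(q_1,c),\qquad \phi_q(c)=W(q,c)-\ell(c).$$
The function $\phi_q$ is affine with slope $x^*-x(q)$. By (4), no type gains more than $\eta$ by imitating another. So for all $q,s$,
$$\phi_q(c_1)\le\eta,\qquad \phi_q(r(q))\ge-\eta,\qquad \phi_q(r(s))\le\phi_s(r(s))+\eta. \tag{10}$$
The first two inequalities and the choice of $q_1$ give $x(q)\le x^*+O(\eta)$ for all $q$. It suffices to bound $x^*$.

Write $\eta_k=R^{k-1}\eta$, and consider the statement
$$(\mathrm I_k)\qquad \phi_q(c_k)\le O(\eta_k)\quad\text{for all }q.$$
By (10), $(\mathrm I_1)$ holds. We show that $(\mathrm I_k)$ implies one of two conclusions: either $x^*=O(\eta_{k+1})$, or $k<K$ and $(\mathrm I_{k+1})$ holds. After at most $K$ steps, this gives $x^*=O(R^K\eta)$.

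**Step 1: cheap sellers have almost the same payoff line.** We claim that
$$\max_{c\in[c_1,c_k]}|\phi_q(c)|=O(\eta_k)\ \text{ and }\ |x(q)-x^*|=O(\eta_k)\qquad\text{if } q=q_1\text{ or }r(q)<c_k. \tag{11}$$
This is trivial for $q_1$. Otherwise, $\phi_q$ is at most $O(\eta_k)$ at both endpoints, and at least $-\eta$ at $r(q)$.

If $r(q)$ is interior, affinity bounds both endpoint values from below by $-O(\eta_k)$. If $r(q)=c_1$, the slope is nonnegative by the choice of $q_1$, which gives the same lower bound. The bound on the slope follows.

**Step 2: prices below $c_k$ matter little.** We claim that
$$L(q;c_k)=O(\eta_k)\quad\text{for all }q. \tag{12}$$
If $r(q)\ge c_k$, then $L(q;c_k)\le L(q;r(q))\le\eta$ by (4). Otherwise choose $s$ with cost $c_k$. Then (4) gives $L(q;c_k)\le\phi_s(c_k)-\phi_q(c_k)+\eta$. This is $O(\eta_k)$ by $(\mathrm I_k)$ and (11).

**Step 3: Lemma 2 applies.** Take $y,\lambda$ from Lemma 1, fixed once for each of the finitely many pairs $(k,q_1)$. Let $B$ and $G$ be the sets of bad and good qualities. By (b), $B$ is nonempty. Scale $y$ and $\lambda$ so that the numbers $b_q=-g(q)y_q$, for $q\in B$, sum to $1$. Put $a_j=g(j)y_j$ for $j\in G$. By (b) and (c),
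$$A:=\sum_{j\in G:\ r(j)\le c_k}a_j<1 .$$

Let type $\circ$ play the strategy of $q\in B$ with probability $b_q$. Then $\mu_\circ=\sum_{q\in B}b_q\mu_q$. By (c), statement (11) holds for every bad quality, and hence also for $\circ$.

For $j\in G$ and any $q'\in Q$, inequality (3) gives $\Gamma_i(j,q';r(j))\le\eta$. For $q\in B$, inequality (3) with $s=q_1$ gives $\Gamma_i(q,q';c_1)\le\eta-\phi_q(c_1)=O(\eta_k)$.

The distribution $[\circ|h]$ mixes the distributions $[q|h]$ with weights $b_q\mu_q(h)/\mu_\circ(h)$. For every $u\ge0$,
$$\min\{\mu_\circ(h),u\}\,\frac{b_q\mu_q(h)}{\mu_\circ(h)}\le\min\{\mu_q(h),u\}.$$
So an argument $\circ$ of $\Gamma_i$, in either position, can be bounded by summing over $q\in B$. The hypothesis of Lemma 2 therefore holds with $\delta=O(\eta_k)$.

**Step 4: bad sellers rarely trade without company.** Fix $z\in Z$ and $t\in T$. By Lemma 1(a) and $p_b\ge p_s$,
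$$\begin{aligned}\mu_\circ(z)-\sum_ja_j\mu_j(z)&=-\sum_qg(q)y_q\mu_q(z)\\&\le\lambda_t\sum_qg(q)\mu_q(z)\,[c_k-v(t,q)]\\&\le\lambda_t\Big(\sum_qg(q)\mu_q(z)[p_b(z)-v(t,q)]\Big)^++\lambda_t\sum_qg(q)\mu_q(z)\,(c_k-p_s(z))^+ .\end{aligned}$$

The last line is nonnegative. By (P), $\Pr[t,q,z]=\Pr[t|z]\,g(q)\mu_q(z)$. Average over $t$ with weights $\Pr[t|z]$ and sum over $z$. Then (5) and (12) give
$$\sum_{z\in Z}\Big(\mu_\circ(z)-\sum_ja_j\mu_j(z)\Big)^+=O(\eta_k).$$
Add this to the inequality of Lemma 2. The left sides sum to $x(\circ)$, so (11) yields
$$x^*\le\Psi(\mathrm{root})+O(\eta_{k+1}). \tag{13}$$

**Step 5: the root.** For $r(s)>c_1$, define
$$D(s)=\frac{U(q_1)-U(s)}{r(s)-c_1}=x^*-\frac{\phi_s(r(s))}{r(s)-c_1}.$$
By (10), $D(s)\le x^*+O(\eta)$. By (11), $D_{\mathrm{root}}(j)=D(j)+O(\eta_k)$. Let $d$ be the maximum of $0$ and all $D(s)$ with $r(s)>c_k$.

At the root, the greedy vector puts weight $A$ on costs at most $c_k$, and weight at most $1-A$ on higher costs. Thus (13) gives
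$$x^*\le Ax^*+(1-A)\,d+O(\eta_{k+1}).$$
Since $A<1$, we get $x^*\le d+O(\eta_{k+1})$.

If $d=0$, which is always the case when $k=K$, we have the first conclusion. Otherwise $d=D(s)$ for some $s$ with $r(s)\ge c_{k+1}$, and so $\phi_s(r(s))\le O(\eta_{k+1})$. By (10), every $\phi_q$ is then at most $O(\eta_{k+1})$ at both $c_1$ and $r(s)$. Affinity gives the same bound at $c_{k+1}$, which is $(\mathrm I_{k+1})$. ∎

## B Omitted Proofs in Section 6

### B.1 Proof of Lemma 4

Let $M$ bound all payoffs and all differences $p_b-v(t,q)$ in absolute value. Let $\xi$ be an inverse polynomial, to be chosen at the end. A seller plan is now specified by a type and a string of coins.

**The sampler.** Choose a round $i$ and an index $j\in Q\cup\{*\}$ uniformly. Draw $t\sim f$. Set $q=j$, or draw $q\sim g$ if $j=*$. Run the equilibrium up to the start of round $i$, and let $h$ be the transcript. Let $Y=(i,j,h)$, and let $X$ list the types and coins of both traders.

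Apply the inversion theorem to $(X,Y)$. Write $\tau_j(h)$ for the total variation distance between $S(i,j,h)$ and the true conditional distribution of $X$. There are polynomially many pairs $(i,j)$. So we can choose $S$ such that, for infinitely many $n$,
$$\sum_{h\in H_i}\mu_j(h)\,\tau_j(h)\le\xi\qquad\text{for all }i,j, \tag{14}$$
where $\mu_*=\sum_qg(q)\mu_q$. Fix such an $n$.

**Inequality (3).** A seller with cost $c=r(s)$ follows a random plan $\sigma$ of type $q$ until round $i$. At the resulting node $h$, the seller takes a candidate plan $\tilde\sigma$ from the seller part of $S(i,q',h)$.

The seller next estimates $W_h(\sigma,c)$ and $W_h(\tilde\sigma,c)$. For one trial, the seller takes the buyer part of a fresh sample $S(i,q,h)$ and simulates the rest of the protocol against the plan in question. Each estimate averages $\lceil\xi^{-2}\rceil$ trials. By (P), its expected absolute error is at most $2M\tau_q(h)+M\xi$, whichever plan is tested.

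The seller continues with the plan whose estimate is larger. The expected payoff at $h$ is at least
$$W_h(q,c)+\mathbf E\big[(W_h(\tilde\sigma,c)-W_h(\sigma,c))^+\big]-4M\tau_q(h)-2M\xi .$$
The expectation is always nonnegative, so we may lower its weight from $\mu_q(h)$ to $\min\{\mu_q(h),\mu_{q'}(h)\}$. When this weight is positive, the expectation is at least $e_h(q,q';c)-2M\tau_{q'}(h)$.

Summing over $h$ and using (14), the deviation earns at least
$$W(q,c)+\Gamma_i(q,q';c)-8M\xi .$$
It has polynomial size, with the most profitable $(i,q,q')$ built into the circuit. So (3) holds with error $8M\xi$ plus a negligible term.

**Inequality (4).** Imitating a type and refusing prices below one's cost takes polynomial time. So (4) holds with negligible error.

**Inequality (5).** At a closing history $h\in H_i$, define
$$\Delta(t,h)=\mathbf E\big[(p_b(h)-v(t,q))\,\mathbf 1\{\text{seller says yes}\}\ \big|\ h\big],$$
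where the expectation is over the seller's type and coins. By (P), the left side of (5) equals $\mathbf E[\mathbf 1\{\text{buyer says yes}\}\,\Delta(t,h)^+]$.

The buyer estimates $\Delta(t,h)$ from the seller parts of $\lceil\xi^{-2}\rceil$ samples $S(i,*,h)$. The buyer changes yes to no when the estimate is positive. The gain falls short of the left side of (5) by at most the expected estimation error. Summing (14) over the possible closing rounds bounds this error by $(2R+1)M\xi$.

The profile is therefore stable with error $(2R+8)M\xi$ plus a negligible term. Choose $\xi$ so that the first term is at most $1/(2P(n))$. ∎

### B.2 Proof of Lemma 5

Given a feasible mechanism with trade, list the nonzero vectors $\nu^{o,t}_q=f(t)g(q)\pi(o|t,q)$, with prices $p_s(o)$. Inequality (1) with $t'=t$ shows that each is acceptable at $p_b(o)$, and hence at $p_s(o)$. Inequality (2) becomes (6).

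Conversely, take a list satisfying (6). Let $T_o$ be the set of buyer types to whom $\nu^o$ is acceptable at $p_o$, and let $d_o>0$ be its probability. For small $\epsilon>0$, set
$$p_b(o)=p_s(o)=p_o,\qquad \pi(o|t,q)=\frac{\epsilon\,\nu^o_q}{g(q)\,d_o}\,\mathbf 1\{t\in T_o\}.$$
Then (2) is (6) multiplied by $\epsilon$. A truthful buyer earns
$$\sum_o\frac{\epsilon}{d_o}\Big(\sum_q\nu^o_q\,[v(t,q)-p_o]\Big)^+,$$
and a misreport earns at most a sub-sum of this. So (1) holds.

Finally, fix the number of proposals. Being feasible and fee-free with positive trade is a semialgebraic condition. If the market has rational data, its coefficients are rational, so by the Tarski–Seidenberg theorem it has an algebraic solution. The first $n$ bits of a fixed algebraic number can be computed in polynomial time, as the protocol of Theorem 3(ii) requires. ∎

### B.3 Proof of Lemma 6

Let $\epsilon_n$ be the probability of trade. Define measures on a common compact interval of prices by
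$$\rho^n_{t,q}(I)=\Pr[\text{trade and }p_s\in I\mid t,q]\,/\,\epsilon_n .$$
Their masses, weighted by $f(t)g(q)$, sum to $1$. Along a subsequence they converge weakly to measures $\rho_{t,q}$, not all zero. Since trade is noticeable, any negligible quantity divided by $\epsilon_n$ tends to zero.

A seller can imitate another type and refuse prices below cost. There are no side payments, so in the limit
$$\sum_tf(t)\int(p-r(q))\,d\rho_{t,q}\ \ge\ \sum_tf(t)\int(p-r(q))^+\,d\rho_{t,q'} . \tag{15}$$

A buyer can change yes to no with probability $\chi(p_s)$, where $\chi$ is any continuous piecewise linear function into $[0,1]$ with rational data. Since $p_b\ge p_s$, in the limit
$$\sum_qg(q)\int\chi(p)\,[v(t,q)-p]\,d\rho_{t,q}\ge0 .$$
Such functions are dense among continuous functions into $[0,1]$. So the signed measure $\sum_qg(q)[v(t,q)-p]\,d\rho_{t,q}$ is nonnegative.

Put $\rho_t=\sum_q\rho_{t,q}$ and
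$$\nu^{t,p}_q=f(t)g(q)\,\frac{d\rho_{t,q}}{d\rho_t}(p).$$
For $\rho_t$-almost every $p$, this vector is nonzero and acceptable at $p$. Inequality (15) is (6) with an integral over $(t,p)$ in place of the sum.

These inequalities involve finitely many bounded integrands. The mean of a bounded random vector lies in the convex hull of its values on any set of full measure. So finitely many pairs $(t,p)$, with positive weights, give the same integrals. They form a list as in Lemma 5, and the market is mediable. ∎
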